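\documentclass[12pt]{amsart}

\usepackage[textheight=23.5cm, left=2cm, right=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand\norm[1]{\left\lVert#1\right\rVert}
\newcommand\abs[1]{\left\lvert#1\right\rvert}
\renewcommand{\Pr}{\mathrm{P}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\ad}{ad}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\gf}{\mathfrak{g}}
\newcommand{\kf}{\mathfrak{k}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\title[Commutators and the lattice effect for random exponents]{Commutators and the lattice effect \\ in the Central Limit Theorem \\ for random exponents}
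\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $A,A_1,A_2,\ldots$ be uniformly bounded i.i.d. random operators.
The matrix elements of $e^{A_1/n}\cdots e^{A_n/n}$ are known to be asymptotically Gaussian.
Assuming that the limit variance is positive, we ask on how short intervals this remains true.
For normalized sums of two-valued variables the Gaussian approximation stops at the scale $n^{-1/2}$.
We show that if the matrix element detects the $m$-fold commutator of $\E A$ with $A$, then an Edgeworth expansion and a local limit theorem hold down to $n^{-m-1/2}$.
The law of $A$ may be discrete, and the exponent cannot be improved in general.
For skew-symmetric matrices, one detected commutator gives the local limit theorem down to $\exp(-n^\alpha)$ for some $\alpha>0$.
\end{abstract}

\maketitle

\section{Introduction}

The composition $e^{A_1/n}\cdots e^{A_n/n}$ with i.i.d. operators $A_i$ describes an evolution whose generator is drawn anew after each time step $1/n$.
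Such compositions appear, for instance, in the randomized simulation of quantum dynamics.
Laws of Large Numbers \cite{EH,DS,Kom} and concentration inequalities \cite{CHKT} are known for products of this kind.
Dzhenzher \cite{D} proved the Central Limit Theorem (CLT) for their matrix elements, without a rate.

Suppose that $A_i$ takes only two values.
If they commute, the composition takes at most $n+1$ values.
The distribution function of a matrix element then has jumps of order $n^{-1/2}$, and no continuous approximation can be more precise.
This is the classical lattice effect.
If the two values do not commute, there may be as many as $2^n$ compositions.
\emph{Do they fill the gaps with the Gaussian density, and down to which scale?}

The closest results that we know concern other objects.
\begin{itemize}[nosep]
\item For sums of i.i.d. variables with enough moments, the one-term Edgeworth expansion holds exactly in the non-lattice case, and longer ones hold under Cram\'er's condition \cite[Ch.~XVI]{F}.
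The expansions for nonlinear symmetric statistics in \cite{BGZ86,BGZ97} impose a Cram\'er-type condition on the linear part.

\item In a linear sum, varying weights can replace Cram\'er's condition \cite{ABZ}.
For trigonometric weights, finite differencing yields local limit theorems on polynomially small scales \cite{CN}.

\item In \cite{DKW,XGL,Haf} local limit theorems and one-term expansions are proved for logarithms of coefficients or norms of random matrix products.
There the factors do not depend on $n$.

\item In \cite{DH,Hough,BB} local limit theorems are proved for random walks on nilpotent Lie groups.
\end{itemize}

We show that the scale is controlled by the commutators $[\E A,[\ldots,[\E A,A]]]$.
If the matrix element detects the $m$-fold commutator, then $2m$ terms of the Edgeworth expansion are valid, and the Gaussian density is visible down to the scale $n^{-m-1/2}$.
This holds for every bounded law of $A$, in any dimension, and the exponent is optimal in this generality.
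For rotations of $\R^N$, one detected commutator brings the scale down to $\exp(-n^\alpha)$.
These statements do not follow from the linearization used in \cite{D}, since its error is itself of order $n^{-1/2}$.

Two ideas in the proofs come from earlier work.
The first is to create commutators by swapping adjacent pieces of the product and applying the Cauchy--Schwarz inequality.
It is due to Diaconis and Hough \cite{DH}; see also \cite{Hough,BB} and the symmetrization inequality of G\"otze \cite{G}.
We have no nilpotency, so swaps made at different places interact, and this interaction has to be controlled.
The second idea, used only for rotations, is to deduce a spectral gap from a Solovay--Kitaev construction \cite{DN,Dol,V}.
We need it for generators that tend to the identity.

In~\S\ref{s:main} we state the results.
The main one (Theorem~\ref{t:main}) is proved in~\S\ref{s:proof}, the result on rotations in~\S\ref{s:rot}, and the sharpness statements in~\S\ref{s:sharp}.

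\section{Background and statements}\label{s:main}

Let $\Bcal$ be a real Banach algebra with a unit $I$ of norm one, and let $\ell$ be a bounded linear functional on $\Bcal$.
The setting of \cite{D} is the algebra of bounded operators on a real Hilbert space, with the \textbf{\emph{matrix element}} $\ell(X)=\langle y,Xx\rangle$.

Throughout, $A,A_1,A_2,\ldots$ are i.i.d. Bochner measurable random elements of $\Bcal$, and $\norm A\leq\rho$ for a constant $\rho$.
Denote $M:=\E A$, $V:=A-M$, $\ad_XY:=[X,Y]=XY-YX$, and
\[
\ell_s(X):=\ell\left(e^{sM}Xe^{(1-s)M}\right),\qquad h(s):=\ell_s(V),\qquad \sigma^2:=\int_0^1\E h(s)^2\,ds.
\]
\emph{We always assume that $\sigma>0$.}
Put
\[
f_n:=\ell\left(e^{A_1/n}\cdots e^{A_n/n}\right),\qquad Z_n:=\frac{\sqrt n}{\sigma}\left(f_n-\ell(e^M)\right).
\]
For matrix elements, \cite[Theorem~2.1]{D} says that $Z_n$ converges in distribution to $N(0,1)$.
We write $\Phi$ both for this law and for its distribution function.

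The random function $h$ is entire, and $h^{(m)}(s)=\ell_s(\ad_M^mV)$.
Define the \textbf{\emph{depth}} by
\[
d:=\sup\left\{m\geq0 : \Pr\left(\ell\big((\ad_M^mV)\,e^M\big)\neq0\right)>0\right\}\in\{0,1,\ldots,\infty\}.
\]
The set is nonempty because $\sigma>0$.
For $m\geq1$ in this set, we say that $\ell$ \textbf{\emph{detects}} the $m$-fold commutator.
If the values of $A$ commute, then $d=0$.

We say that the CLT holds with \textbf{\emph{resolution}} $\delta_n>0$ if there is $C$ such that
\[
\abs{\Pr(Z_n\in J)-\Phi(J)}\leq C\left(\frac{\abs J}{\sqrt n}+\delta_n\right)
\]
for all $n$ and all bounded intervals $J$, where $\abs J$ is the length.
This is a local limit theorem: it implies $\Pr(Z_n\in J_n)/\Phi(J_n)\to1$ whenever the $J_n$ stay in a bounded set and $\abs{J_n}/\delta_n\to\infty$.

\begin{theorem}\label{t:main}
There are real polynomials $p_1,p_2,\ldots$, depending only on $\ell$ and the law of $A$, with the following property.
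Let $\Psi_{n,r}:=\Phi+\sum_{j=1}^rn^{-j/2}p_j\Phi'$.
Then for every integer $0\leq m\leq d$
\[
\sup_{z\in\R}\abs{\Pr(Z_n\leq z)-\Psi_{n,2m}(z)}=O\left(n^{-m-1/2}\right),
\]
and the CLT holds with resolution $n^{-m-1/2}$.
\end{theorem}

The case $m=0$ is a Berry--Esseen bound for the CLT of \cite{D}.

If $M$ is a skew-adjoint operator, then $h$ is bounded on $\R$.
A bounded polynomial is constant, so in this case $d$ is $0$ or $\infty$, and one detected commutator gives expansions of all orders.
For rotations in finite dimension much more is true.

\begin{theorem}\label{t:rot}
Let $\Bcal$ be the algebra of real $N\times N$ matrices, let $A$ be skew-symmetric, and let $d\geq1$.
Then the CLT holds with resolution $\exp(-n^\alpha)$ for some $\alpha>0$.
\end{theorem}

For example, on $\R^3$ let $Av=(e_3\pm e_1)\times v$ with equiprobable signs, and let $\ell(X)=\langle e_1,Xe_3\rangle$.
Then $h(s)=\pm\sin s$, so Theorem~\ref{t:rot} applies.
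Here $Z_n$ has an atom of mass at least $2^{-n}$, so $\alpha$ cannot exceed $1$.
Expectations of observables in a finite quantum system with a bounded random Hamiltonian $H$ also fit this setting: take $A=-i[H,\,\cdot\,]$ on the real space of Hermitian matrices.

A random variable $X$ is \textbf{\emph{lattice}} if $\abs{\E e^{i\lambda X}}=1$ for some $\lambda>0$.

\begin{theorem}\label{t:sharp}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item The relation $\sup_z\abs{\Pr(Z_n\leq z)-\Psi_{n,1}(z)}=o(n^{-1/2})$ fails if and only if $d=0$ and $h(0)$ is lattice.
\item For every finite $d$ there are a two-valued random matrix and a matrix element of depth $d$ such that $Z_n$ has an atom of mass at least $cn^{-d-1/2}$, with $c>0$ independent of $n$.
\item Let $\delta_n>0$ decay faster than every power of $n$.
Then there are a two-valued random operator on a Hilbert space and a matrix element of infinite depth for which the CLT does not hold with resolution $\delta_n$.
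\end{enumerate}
\end{theorem}

In particular, for a two-valued $A$ with skew-adjoint mean, either the expansions of all orders hold or already the one-term expansion fails.

We do not know whether Theorem~\ref{t:rot} extends to all bounded random matrices with $d=\infty$, nor whether $\alpha$ can be taken close to $1$.

\section{Proof of the main result}\label{s:proof}

We may assume that $\norm\ell=1$ and that $n$ is large.
The constants $c,C>0$, and those in $O(\cdot)$, depend only on $\ell$, on the law of $A$, and on the fixed parameters of the statement being proved.
Denote
\[
g_k:=e^{A_k/n},\qquad V_k:=A_k-M,\qquad \varphi_n(\xi):=\E e^{i\xi f_n},\qquad \chi_n(t):=\E e^{itZ_n}.
\]
Thus $\abs{\chi_n(t)}=\abs{\varphi_n(t\sqrt n/\sigma)}$.
We treat separately the frequencies $\xi\leq cn$, $cn\leq\xi\leq n^{5/4}$ and $\xi\geq n^{5/4}$.

We begin with two simple facts.
By telescoping, $(\E g_1)^k=e^{kM/n}+O(1/n)$ uniformly in $k\leq n$; cf.~\cite[Lemma~3.1]{D}.
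McDiarmid's inequality \cite{McD} says that if a function of at most $n$ independent variables changes by at most $b$ when one variable is altered, then it deviates from its mean by more than $t$ with probability at most $2e^{-2t^2/(nb^2)}$.
Let $P',P''$ be independent products of $j$ and $k$ independent copies of $g_1$, where $j+k\leq n$.
Then for deterministic $X$ with $\norm X=O(1)$
\begin{equation}\label{eq:conc}
\Pr\left(\abs{\ell(P'XP'')-\ell\big(e^{jM/n}Xe^{kM/n}\big)}>t+C/n\right)\leq2e^{-cnt^2}.
\end{equation}
The same holds for any other bounded functional in place of $\ell$.

Next, for $S\subset\{1,\ldots,n\}$ let $f_S$ be obtained from $f_n$ by replacing $g_k$ with $g_k-\E g_k$ for $k\in S$, and with $\E g_k$ for $k\notin S$.
Then $f_n=\sum_Sf_S$, the summands are orthogonal in $L^2$, and $\abs{f_S}\leq e^\rho(2\rho/n)^{\abs S}$.
So for each fixed $p$
\begin{equation}\label{eq:hoef}
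\sum_{\abs S\geq p}\E f_S^2=O(n^{-p}),\qquad\text{and}\qquad nf_{\{k\}}=\ell_{k/n}(V_k)+O(1/n).
\end{equation}
In particular, $\E f_n\to\ell(e^M)$ and $n\operatorname{Var}f_n\to\sigma^2$.

\begin{lemma}\label{l:cum}
For all $n,p\geq1$ the $p$-th cumulant of $f_n$ satisfies
\[
\abs{\kappa_p(f_n)}\leq(p-1)!\,e^{2\rho}\left(4\rho e^{2\rho}/n\right)^{p-1}.
\]
For each $p$ there is a function $k_p$, analytic near $0$, such that $\kappa_p(f_n)=n^{1-p}k_p(1/n)$ for all large $n$.
Moreover, $k_1(0)=\ell(e^M)$ and $k_2(0)=\sigma^2$.
\end{lemma}

\begin{proof}
We use Cauchy's method of majorants.
Consider formal series $F(\eta)=\sum_{p\geq1}F^{(p)}(\eta,\ldots,\eta)$, where $F^{(p)}$ is a bounded symmetric $p$-linear form on $\Bcal^*$.
Call $\sum_p\|F^{(p)}\|r^p$ the majorant of $F$.
Symmetrization does not increase the norm of a form.
Hence the majorant of a product is bounded coefficientwise by the product of the majorants.

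Let
\[
F_k(\eta):=\frac1n\log\E\exp\big(n\,\eta(g_1\cdots g_k)\big),\qquad N_k(r):=\sum_pp\,\|F_k^{(p)}\|\,r^p.
\]
Write $g:=e^{A/n}$, and let $\eta g$ be the functional $X\mapsto\eta(gX)$.
Conditioning on the first factor gives
\[
F_{k+1}=F_k+\frac1n\log\big(1+\E(e^w-1)\big),\qquad w(\eta):=n\big(F_k(\eta g)-F_k(\eta)\big).
\]
Since $\norm{g-I}\leq e^{\rho/n}-1$, the majorant of $w$ is bounded coefficientwise by
\[
W(r):=\sum_pn\left(e^{\rho p/n}-1\right)\|F_k^{(p)}\|\,r^p,\qquad\text{and}\qquad W(r)\leq\rho N_k\big(e^{\rho/n}r\big).
\]
So the majorant of $F_{k+1}-F_k$ is bounded coefficientwise by $\Theta(W)/n$, where $\Theta(v):=-\log(2-e^v)$.
Note that $\Theta'\leq2$ on $[0,1/4]$.

Put $r_k:=e^{-2\rho k/n}/(4\rho)$.
We claim that $N_k(r_k)\leq1/(4\rho)$.
This holds for $k=0$, as $N_0(r)=r$.
If it holds for $k$, then $W(r)\leq1/4$ at $r=r_{k+1}$, and therefore
\[
N_{k+1}(r)\leq N_k(r)+\frac2n\,rW'(r)=\sum_pp\,\|F_k^{(p)}\|\,r^p\left(2e^{\rho p/n}-1\right)\leq N_k\big(e^{2\rho/n}r\big)=N_k(r_k).
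\]
This proves the claim.
The cumulant bound follows from the case $k=n$, because $F_n^{(p)}(\ell,\ldots,\ell)=n^{p-1}\kappa_p(f_n)/p!$.

In the $p$-th projective tensor power of $\Bcal$, put $U(\tau):=\E(e^{\tau A})^{\otimes p}$.
Then $\E f_n^p=\ell^{\otimes p}(U(1/n)^n)$, and $\exp(\tau^{-1}\log U(\tau))$ is analytic near $\tau=0$.
So every moment, and hence every cumulant, is an analytic function of $1/n$ for large $n$.
By the bound just proved, the $p$-th cumulant vanishes at $0$ to order at least $p-1$.
The values $k_1(0)$ and $k_2(0)$ were found after~\eqref{eq:hoef}.
\end{proof}

\begin{lemma}\label{l:low}
There are $a>0$ and real polynomials $p_1,p_2,\ldots$ such that for each $r\geq0$ and all $\abs t\leq a\sqrt n$
\[
\abs{\chi_n(t)-\int e^{itz}\,d\Psi_{n,r}(z)}\leq Cn^{-(r+1)/2}\abs te^{-t^2/5}.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{l:cum} we have $\kappa_1(Z_n)=\sqrt n\,(k_1(1/n)-k_1(0))/\sigma$.
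For $p\geq2$ we have $\kappa_p(Z_n)=n^{1-p/2}\sigma^{-p}k_p(1/n)$ for large $n$, and $\abs{\kappa_p(Z_n)}/p!\leq n(C/\sqrt n)^p$ for all $n$.
So for small $a$ the cumulant series converges when $\abs t\leq a\sqrt n$, and
\[
\chi_n(t)=e^{-t^2/2+E_n(t)},\qquad \abs{E_n(t)}\leq Cn^{-1/2}\big(\abs t+\abs t^3\big)\leq(1+t^2)/4.
\]
Expand $k_1,\ldots,k_{r+2}$ by Taylor's formula, and bound the remaining cumulants by a geometric series.
This gives
\[
E_n(t)=\sum_{j=1}^rn^{-j/2}Q_j(it)+O\left(n^{-(r+1)/2}\big(\abs t+\abs t^{r+3}\big)\right),
\]
where the $Q_j$ are real polynomials without constant term, independent of $n$ and $r$.
Substitute this into $e^{E_n}=\sum_{j\leq r}E_n^j/j!+O(\abs{E_n}^{r+1}e^{\abs{E_n}})$ and collect the powers of $n^{-1/2}$.
Up to the stated error, $\chi_n(t)$ equals $e^{-t^2/2}\big(1+\sum_{j=1}^rn^{-j/2}\widetilde Q_j(it)\big)$ with polynomials $\widetilde Q_j$ of the same kind.
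It remains to define $p_j$ by $p_j\Phi'=\widetilde Q_j(-d/dz)\Phi$.
\end{proof}

For higher frequencies we introduce auxiliary random signs.
Let $\eps_1,\ldots,\eps_R$ be independent and uniform on $\{\pm1\}$, and put $\eps_S:=\prod_{j\in S}\eps_j$.

\begin{lemma}\label{l:walsh}
For any real numbers $c_S$, $S\subset\{1,\ldots,R\}$,
\[
\Big|\E\exp\Big(i\sum_Sc_S\eps_S\Big)\Big|\leq\exp\Big(\sum_{\abs S\geq2}2^{\abs S}\abs{c_S}-\frac12\sum_{j=1}^R\sin^2c_{\{j\}}\Big).
\]
\end{lemma}

\begin{proof}
The norm $\norm{\sum b_S\eps_S}:=\sum2^{\abs S}\abs{b_S}$ is submultiplicative.
So the function $\exp(i\sum_{\abs S\geq2}c_S\eps_S)$ has norm at most $\exp(\sum_{\abs S\geq2}2^{\abs S}\abs{c_S})$.
Expand this function in the $\eps_S$, and use
\[
\Big|\E\,\eps_S\exp\Big(i\sum_jc_{\{j\}}\eps_j\Big)\Big|\leq\prod_{j\notin S}\abs{\cos c_{\{j\}}}\leq2^{\abs S}\exp\Big(-\frac12\sum_{j=1}^R\sin^2c_{\{j\}}\Big).\qedhere
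\]
\end{proof}

Let $A_j^+,A_j^-$ be independent copies of $A$, independent of the signs.
Put $K_j:=(A_j^+-A_j^-)/2$ and $K:=K_1$.
Then $\exp(A_j^{\eps_j}/n)=u_j+\eps_jv_j$, where $u_j,v_j$ do not depend on the signs, and
\begin{equation}\label{eq:uv}
\norm{u_j}\leq e^{\rho/n},\quad \norm{v_j}\leq\frac\rho ne^{\rho/n},\quad u_j=I+O(1/n),\quad v_j=\frac{K_j}n+O(1/n^2).
\end{equation}
The variable $\ell_0(\ad_M^mK)$ is half the difference of two independent copies of the centered variable $h^{(m)}(0)$.
Hence
\begin{equation}\label{eq:detect}
\E\abs{\ell_0(\ad_M^mK)}>0\qquad\text{if $\ell$ detects the $m$-fold commutator.}
\end{equation}

\begin{lemma}\label{l:mid}
Fix $0<a<a'$.
The bound $\abs{\varphi_n(\lambda n)}\leq C\exp(-cn^{1/12})$ holds for $a\leq\lambda\leq n^{1/4}$ if $d\geq1$.
It holds for $a\leq\lambda\leq a'$ if $h(0)$ is not lattice.
\end{lemma}

\begin{proof}
Let $0<\lambda\leq n^{1/4}$, $s\in[0,1/2]$ and $R:=\lfloor n^{1/12}\rfloor$.
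Let $P',P''$ be products of $\lfloor sn\rfloor$ and $n-R-\lfloor sn\rfloor$ further independent copies of $g_1$.
Then $\lambda nf_n$ has the law of
\[
\lambda n\,\ell\big(P'(u_1+\eps_1v_1)\cdots(u_R+\eps_Rv_R)P''\big)=:\sum_Sc_S\eps_S.
\]
By~\eqref{eq:uv}, $\abs{c_S}\leq\lambda ne^\rho(\rho/n)^{\abs S}$, so $\sum_{\abs S\geq2}2^{\abs S}\abs{c_S}=O(\lambda R^2/n)=O(1)$.
Also $c_{\{j\}}=\lambda\ell(P'K_jP'')+O(\lambda R/n)$.
Apply~\eqref{eq:conc} with $t=n^{-1/3}$, conditionally on $K_j$.
Outside an event of probability at most $2R\exp(-cn^{1/3})$ we get $c_{\{j\}}=\lambda\ell_s(K_j)+O(1/R)$ for all $j$.
The $K_j$ are independent, and $e^{-z/2}\leq1-z/4$ on $[0,1]$.
So Lemma~\ref{l:walsh}, applied conditionally on everything except the signs, gives
\[
\abs{\varphi_n(\lambda n)}\leq Ce^{-R\beta(\lambda,s)/4}+2R\exp(-cn^{1/3}),\qquad \beta(\lambda,s):=\E\sin^2\big(\lambda\ell_s(K)\big).
\]
It remains to find, for each $\lambda$ in the given range, some $s$ with $\beta(\lambda,s)\geq c$.

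If $h(0)$ is not lattice, then $\beta(\lambda,0)=\big(1-|\E e^{i\lambda h(0)}|^2\big)/2$ is continuous and positive on $[a,a']$.

If $d\geq1$, then by~\eqref{eq:detect} the analytic function $s\mapsto\ell_s(K)$ is nonconstant with positive probability.
On this event it maps Lebesgue measure on $[0,1/2]$ to an absolutely continuous measure.
By the Riemann--Lebesgue lemma, on this event $\int_0^{1/2}\sin^2(\lambda\ell_s(K))\,ds\to1/4$ as $\lambda\to\infty$.
So the continuous function $\int_0^{1/2}\beta(\lambda,s)\,ds$ is positive for $\lambda>0$, and by Fatou's lemma it has a positive lower limit at infinity.
Hence it is bounded away from zero on $[a,\infty)$.
\end{proof}

\begin{lemma}\label{l:high}
Suppose that $\ell$ detects the $m$-fold commutator, $m\geq1$.
Then there are $b,\gamma>0$ such that $\abs{\varphi_n(\xi)}\leq C\exp(-cn^\gamma)$ for $n^{5/4}\leq\xi\leq bn^{m+1}$.
\end{lemma}

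\begin{proof}
Choose $b\in(0,1]$ with $b\,e^\rho\rho(2\rho)^m\leq1$.
Let $L\geq1$ be the largest integer with $\xi L^m\leq bn^{m+1}$, and put
\[
\theta:=\frac Ln,\qquad \lambda:=\frac{\xi\theta^m}n,\qquad \gamma:=\frac1{4m(m+2)},\qquad R:=\lfloor n^\gamma\rfloor.
\]
Then $2^{-m}b\leq\lambda\leq b$ and $1/n\leq\theta\leq n^{-1/(4m)}$.
Hence $R^{m+2}\theta\leq1$ and $R(mL+1)=o(n)$, uniformly in $\xi$.

\emph{Step 1: rearranging the product.}
For $j\leq R$ and $l\leq m$, let $G_{j,l}$ be a product of $L$ copies of $g_1$.
Let $P$ be a product of $n-R(mL+1)$ copies.
All these copies are independent of each other and of the $A_j^\pm,\eps_j$.
We have $G_{j,l}=I+\theta B_{j,l}+O(\theta^2)$, where $B_{j,l}$ is the arithmetic mean of the $L$ generators.
Define operators on $\Bcal$ by
\[
H_{j,l}X:=\tfrac12(G_{j,l}X+XG_{j,l}),\qquad D_{j,l}X:=\tfrac12(G_{j,l}X-XG_{j,l}).
\]
Then $H_{j,l}\pm D_{j,l}$ is multiplication by $G_{j,l}$ on the left or on the right, and
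\[
\norm{H_{j,l}}\leq e^{\rho\theta},\qquad \norm{D_{j,l}}\leq\rho\theta e^{\rho\theta},\qquad H_{j,l}=\mathrm{id}+O(\theta),\qquad D_{j,l}I=0.
\]
Take further independent uniform signs $\omega_{j,l}$, and put
\[
W_j:=(H_{j,1}+\omega_{j,1}D_{j,1})\cdots(H_{j,m}+\omega_{j,m}D_{j,m})(u_j+\eps_jv_j),\qquad f:=\ell(W_1\cdots W_RP).
\]
For any fixed signs, $W_j$ is a product of $mL+1$ independent copies of $g_1$.
So $f$ has the law of $f_n$.

Writing $\omega_{S,l}:=\prod_{j\in S}\omega_{j,l}$, we expand
\[
f=\sum_{S_1,\ldots,S_m,S}\Gamma(S_1,\ldots,S_m,S)\,\omega_{S_1,1}\cdots\omega_{S_m,m}\,\eps_S.
\]
Here $\Gamma=\ell(Y_1\cdots Y_RP)$, where $Y_j$ is the following term of $W_j$.
In the $l$-th bracket it takes $D_{j,l}$ if $j\in S_l$, and $H_{j,l}$ otherwise.
In the last bracket it takes $v_j$ if $j\in S$, and $u_j$ otherwise.
Hence
\begin{equation}\label{eq:coef}
\abs{\Gamma(S_1,\ldots,S_m,S)}\leq e^\rho(\rho\theta)^{\abs{S_1}+\ldots+\abs{S_m}}(\rho/n)^{\abs S}.
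\end{equation}
Moreover, \emph{if some $j\in S_1\cup\ldots\cup S_m$ is not in $S$, then \eqref{eq:coef} improves by a factor $O(\theta)$.}
Indeed, the innermost operator $D_{j,l}$ in $Y_j$ is then applied to $I+O(\theta)$, and it annihilates $I$.

\emph{Step 2: differencing.}
Let $\omega'$ be an independent copy of $\omega$.
Let $\Delta_lf$ be $f$ minus the same function with $(\omega_{j,l})_j$ replaced by $(\omega'_{j,l})_j$.
Applying the Cauchy--Schwarz inequality once for each $l$, we get
\begin{equation}\label{eq:box}
\abs{\varphi_n(\xi)}^{2^m}\leq\E\exp(i\xi\Delta_1\cdots\Delta_mf).
\end{equation}
We have $\xi\Delta_1\cdots\Delta_mf=\sum_Sc_S\eps_S$, where
\[
c_S=\lambda n\theta^{-m}\sum_{S_1,\ldots,S_m\neq\varnothing}\Gamma(S_1,\ldots,S_m,S)\prod_{l=1}^m\big(\omega_{S_l,l}-\omega'_{S_l,l}\big).
\]
The sum of $(\rho\theta)^{\abs{S_l}}$ over nonempty $S_l$ is $O(R\theta)$.
So~\eqref{eq:coef} gives $\abs{c_S}\leq CnR^m(\rho/n)^{\abs S}$, and
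\begin{equation}\label{eq:nonlin}
\sum_{\abs S\geq2}2^{\abs S}\abs{c_S}=O(R^{m+2}/n)=O(1).
\end{equation}

Now consider $c_{\{j\}}$.
The terms in which some $\abs{S_l}\geq2$ contribute $O(R^{m+1}\theta)$ by~\eqref{eq:coef}.
The terms in which all $S_l$ are singletons, not all equal to $\{j\}$, contribute $O(R^m\theta)$ by the improved bound.
In the one remaining term, $Y_i=I+O(\theta)$ for $i\neq j$, and
\[
2^mY_j=\ad_{G_{j,1}}\cdots\ad_{G_{j,m}}v_j=\frac{\theta^m}n\big(X_j+O(\theta)\big),\qquad X_j:=\ad_{B_{j,1}}\cdots\ad_{B_{j,m}}K_j.
\]
Put $s_j:=2^{-m}\prod_l(\omega_{j,l}-\omega'_{j,l})\in\{0,\pm1\}$.
Since $R^{m+1}\theta\leq1/R$, we obtain
\begin{equation}\label{eq:lin}
c_{\{j\}}=\lambda s_j\,\ell(X_jP)+O(1/R).
\end{equation}

\emph{Step 3: the commutators give cancellation.}
The pairs $(s_j,X_j)$ are i.i.d. and independent of $P$.
Also $s_j$ is independent of $X_j$, and $\E s_j^2=2^{-m}$.
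By the choice of $b$ we have $\abs{\lambda\ell(X_jP)}\leq1$, and $\sin^2z\geq z^2/2$ for $\abs z\leq1$.
So Lemma~\ref{l:walsh} and \eqref{eq:box}--\eqref{eq:lin} yield
\[
\abs{\varphi_n(\xi)}^{2^m}\leq C\E\exp\Big(-cR\,\E\big[\ell(X_1P)^2\mid P\big]\Big).
\]
Let $\zeta$ be the sign of $\ell_0(\ad_M^mK)$, and put $Y:=\E(\zeta X_1)$.
The $B_{1,l}$ have mean $M$ and are independent of each other and of $K$.
Hence $Y=\E(\zeta\ad_M^mK)$.
This element does not depend on $n$ or $\xi$, and $\ell(Ye^M)>0$ by~\eqref{eq:detect}.
By Jensen's inequality, $\E[\ell(X_1P)^2\mid P]\geq\ell(YP)^2$.
Finally, $P$ has $n-o(n)$ factors, so by~\eqref{eq:conc} we have $\ell(YP)\geq\ell(Ye^M)/2$ outside an event of probability $2e^{-cn}$.
Thus $\abs{\varphi_n(\xi)}^{2^m}\leq Ce^{-cR}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
We use two smoothing inequalities, valid for all $T\geq1$.
Since $\Psi_{n,r}'$ is bounded uniformly in $n$, Esseen's inequality \cite[\S XVI.3]{F} reads
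\begin{equation}\label{eq:esseen}
\sup_z\abs{\Pr(Z_n\leq z)-\Psi_{n,r}(z)}\leq\frac1\pi\int_{-T}^T\abs{\chi_n(t)-\int e^{itz}\,d\Psi_{n,r}(z)}\frac{dt}{\abs t}+\frac CT.
\end{equation}
By Selberg's construction \cite{Vaa}, the indicator of a bounded interval $J$ lies between two continuous integrable functions, each within $2\pi/T$ of it in $L^1$, whose Fourier transforms vanish outside $[-T,T]$.
Fourier inversion for these two functions gives
\begin{equation}\label{eq:selberg}
\abs{\Pr(Z_n\in J)-\Phi(J)}\leq\frac CT+\left(\abs J+\frac{2\pi}T\right)\int_{-T}^T\abs{\chi_n(t)-e^{-t^2/2}}dt.
\end{equation}

If $m=0$, take $T=a\sqrt n$ with $a$ from Lemma~\ref{l:low}.
If $1\leq m\leq d$, then $\ell$ detects the $m'$-fold commutator for some $m'\geq m$.
In this case take $T=\sigma bn^{m+1/2}$, with $b$ from Lemma~\ref{l:high} for $m'$.
By Lemmas~\ref{l:mid} and~\ref{l:high}, $\abs{\chi_n(t)}\leq C\exp(-n^c)$ for $a\sqrt n\leq\abs t\leq T$.
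The transform of $\Psi_{n,r}$ is $O(e^{-t^2/4})$.
So this range contributes less than any power of $1/n$ to both integrals.

By Lemma~\ref{l:low}, the integral in~\eqref{eq:esseen} with $r=2m$ is therefore $O(n^{-m-1/2})$.
By the same lemma with $r=0$, the integral in~\eqref{eq:selberg} is $O(n^{-1/2})$.
Both assertions follow.
\end{proof}

\section{Proof of the result on rotations}\label{s:rot}

In this section $\abs X$ is the Hilbert--Schmidt norm of a matrix $X$.
Let $\gf\subset\mathfrak{so}(N)$ be the Lie algebra generated by the support of the law of $A$, and let $\kf:=[\gf,\gf]$.
As for any subalgebra of $\mathfrak{so}(N)$, the ideal $\kf$ is semisimple.
So $[\kf,\kf]=\kf$, and $\kf$ has trivial center.
Since $d\geq1$, for some $j\geq1$ the derivative $h^{(j)}(1)=\ell(e^M\ad_M^jV)$ is nonzero with positive probability.
Hence there is $X_0\in\kf$ with
\begin{equation}\label{eq:X0}
\abs{X_0}=1,\qquad \ell(e^MX_0)\neq0.
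\end{equation}
Put $p:=\dim\kf$, and fix points $a_1^0,\ldots,a_q^0$ of the support that generate $\gf$.

Given $a_1,\ldots,a_q\in\gf$, we say that $Y\in\kf$ has \textbf{\emph{length}} at most $L$ if $e^Y$ is a product of at most $L$ factors $e^{\pm a_i/n}$, with equally many plus and minus signs.

\begin{lemma}[cf.~\cite{DN}]\label{l:sk}
There are $k\geq1$ and $C_1,\eps_0>0$ such that the following holds for each $\eta>0$ and all large $n$.
Let $a_i\in\gf$ satisfy $\abs{a_i-a_i^0}<\eps_0$, and let $X\in\kf$, $0<\abs X\leq n^{-k}$.
Then some $Y\in\kf$ with $\abs{Y-X}\leq\eta\abs X$ has length at most $C_\eta n^{1/8}\log^{C_1}(1/\abs X)$.
\end{lemma}

\begin{proof}
Let $\Lambda(r)$ be the least $L$ such that every $X\in\kf$ with $\abs X\leq r$ is within $r/4$ of an element of length at most $L$.
All logarithms below lie in $\kf$ and are estimated by the Baker--Campbell--Hausdorff formula.

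\emph{Step 1: polynomial scales.}
Let $\gf_j$ be the span of the brackets $[a^0_{i_1},[\ldots,a^0_{i_j}]]$ with $j$ entries.
Then $\kf=\gf_2+\ldots+\gf_{2+j_0}$ for some $j_0$.
An element of $\kf$ orthogonal to $[\gf_1,\kf]$ commutes with all the $a_i^0$, so it is zero.
Thus $[\gf_1,\kf]=\kf$, and by induction $\kf=\gf_j+\ldots+\gf_{j+j_0}$ for all $j\geq2$.

Put $k:=8(j_0+2)$.
For each $2\leq j\leq3k+1$, choose a basis of $\kf$ made of brackets with between $j$ and $j+j_0$ entries.
For small $\eps_0$, the same brackets of the $a_i$ are still bases, with uniformly bounded coordinate functionals.

Let $r=n^{-t}$ with $k\leq t\leq3k$, and let $\abs X\leq r$.
Expand $X$ in the basis with $j=\lceil t\rceil+1$.
Consider one term $xB$, where $x=O(r)$ and the bracket $B$ has $\nu$ entries, $t+1\leq\nu\leq t+j_0+2$.
For $L:=\lfloor n\abs x^{1/\nu}\rfloor$ we have
\[
L\leq Cn^{1-t/\nu}\leq Cn^{1/8},\qquad \big|(L/n)^\nu-\abs x\big|\leq\nu\abs x^{1-1/\nu}/n\leq Crn^{-1/\nu}.
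\]
In $B$, replace each $a_i$ by $(e^{a_i/n})^L$ and each bracket by a group commutator.
Invert the result if $x<0$.
Its logarithm is $\pm(L/n)^\nu B+O((L/n)^{\nu+1})=xB+o(r)$, and it has length $O(L)$.
The product of these $p$ elements has logarithm $X+o(r)$.
Hence
\begin{equation}\label{eq:base}
\Lambda(r)\leq Cn^{1/8}\qquad\text{for }n^{-3k}\leq r\leq n^{-k}.
\end{equation}

\emph{Step 2: improving the precision.}
Let $r$ be small and $\abs X\leq r$.
Then for each $i\geq0$ there is $Y_i$ of length at most $\sum_{j<i}\Lambda(2^{-j}r)$ with $\abs{X-Y_i}\leq2^{-i}r$.
Indeed, take $Y_0=0$.
Given $Y_i$, choose $Y'$ of length at most $\Lambda(2^{-i}r)$ within $2^{-i}r/4$ of $X-Y_i$, and put $Y_{i+1}:=\log(e^{Y_i}e^{Y'})=Y_i+Y'+O(2^{-i}r^2)$.

\emph{Step 3: smaller scales.}
Since $[\kf,\kf]=\kf$, every $X$ with $\abs X\leq r$ is a sum of $p$ brackets $[U,U']$ with $U,U'\in\kf$ of norm at most $C\sqrt r$.
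Approximate each $U$ and $U'$ to within $2^{-i}C\sqrt r$ by Step~2, and multiply the corresponding group commutators.
The logarithm of the product is $X+O(2^{-i}r+r^{3/2})$.
For a suitable fixed $i$ and all small $r$, it is within $r/4$ of $X$.
So
\[
\Lambda(r)\leq C_2\sup\left\{\Lambda(r') : r^{2/3}\leq r'\leq r^{1/3}\right\}
\]
with a constant $C_2>1$.
If $r<n^{-3k}$, then here $r'\leq n^{-k}$ and $\log(1/r')\leq\frac23\log(1/r)$.
Define $C_1$ by $(3/2)^{C_1}=C_2$.
Induction starting from~\eqref{eq:base} gives $\Lambda(r)\leq Cn^{1/8}\log^{C_1}(1/r)$ for all $r\leq n^{-k}$.
Now apply Step~2 with $r=\abs X$ and $2^{-i}\leq\eta$.
\end{proof}

Let $\pi$ be the representation of $SO(N)$ on $L^2(SO(N))$ by right translations, and let $\Tcal:=\E\pi(e^{A/n})$.
For an orthonormal basis $X_1,\ldots,X_p$ of $\kf$, put $\mathcal C:=-\sum_id\pi(X_i)^2$.
For $X\in\gf$, conjugation by $e^X$ is an orthogonal map of $\kf$, so $\mathcal C$ commutes with $\pi(e^X)$.
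By the Peter--Weyl theorem, $L^2(SO(N))$ is therefore an orthogonal sum of finite-dimensional spaces of smooth functions, invariant under all these $\pi(e^X)$, on each of which $\mathcal C$ is a scalar $\mu^2$.
We call $\mu\geq0$ the \textbf{\emph{frequency}} of such a space.
For $v$ in this space and $X\in\kf$,
\begin{equation}\label{eq:cas}
\sum_{i=1}^p\norm{d\pi(X_i)v}^2=\mu^2\norm v^2,\qquad \norm{d\pi(X)v}\leq\mu\abs X\norm v.
\end{equation}

\begin{lemma}\label{l:gap}
There is $\beta\in(0,1/4)$ such that $\norm{\Tcal^n}\leq\exp(-cn^{1/4})$ on each of these spaces with frequency $n^k\leq\mu\leq\exp(n^\beta)$.
\end{lemma}

\begin{proof}
Choose $\beta<1/4$ with $\beta C_1<1/8$, and let $L:=\lfloor n^{1/4}\rfloor$.
Let $v_0$ be a unit vector in the space, and put $v_j:=\Tcal^jv_0$.
Since $\pi$ is unitary,
\[
\E\sum_{j<2L}\norm{\pi(e^{A/n})v_j-v_{j+1}}^2=1-\norm{v_{2L}}^2=:\delta^2.
\]
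The $\eps_0$-neighbourhood of each $a_i^0$ in $\gf$ has positive probability.
So it contains a point $a_i$ at which the sum under the expectation is at most $C\delta^2$.
Thus, up to an error $C\delta$, the operator $\pi(e^{a_i/n})$ sends $v_j$ to $v_{j+1}$, and its inverse sends $v_{j+1}$ to $v_j$.
Consequently
\begin{equation}\label{eq:inv}
\norm{\pi(e^Y)v_L-v_L}\leq CL\delta\qquad\text{for every $Y$ of length at most $L$.}
\end{equation}

By~\eqref{eq:cas}, $\norm{d\pi(X_i)v_L}\geq\mu\norm{v_L}/\sqrt p$ for some $i$.
For $X:=X_i/(\mu\sqrt p)$, Taylor's formula gives
\[
\norm{\pi(e^X)v_L-v_L}\geq\norm{d\pi(X)v_L}-\tfrac12\norm{d\pi(X)^2v_L}\geq\frac{\norm{v_L}}{2p}.
\]
Lemma~\ref{l:sk} with $\eta=1/(4p)$ provides $Y$ of length at most $L$ such that, on our space, $\norm{\pi(e^Y)-\pi(e^X)}\leq\mu\abs{Y-X}\leq1/(4p)$.
With~\eqref{eq:inv} this yields $1-\delta^2\leq\norm{v_L}^2\leq CL^2\delta^2$.
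Hence $\norm{\Tcal^{2L}}\leq1-c/L^2$ on this space, and $\norm{\Tcal^n}\leq\exp(-cn/L^3)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:rot}]
We first show that
\begin{equation}\label{eq:far}
\abs{\varphi_n(\xi)}\leq C\xi^{-3}\qquad\text{for }n^{2k}\leq\xi\leq\exp(n^\beta/2).
\end{equation}
By~\eqref{eq:X0} there is a smooth $\psi\colon SO(N)\to[0,1]$ that equals $1$ near $e^M$ and is supported in $\{u:\ell(uX_0)\neq0\}$.
Put $F:=\psi e^{i\xi\ell}$.
By~\eqref{eq:conc}, applied to each matrix entry,
\[
\varphi_n(\xi)=\E F(g_1\cdots g_n)+O(e^{-cn})=(\Tcal^nF)(I)+O(e^{-cn}).
\]

Fix an integer $K$.
Let $Q$ be the orthogonal projection onto the frequencies $\mu\leq\xi^{1/2}$.
Put $D:=d\pi(X_0)$ and $\psi_1(u):=\psi(u)/\ell(uX_0)$.
Then $i\xi F=D(\psi_1e^{i\xi\ell})-(D\psi_1)e^{i\xi\ell}$.
Since $Q$ commutes with $D$, \eqref{eq:cas} gives
\[
\norm{QF}\leq\xi^{-1/2}\norm{Q(\psi_1e^{i\xi\ell})}+\xi^{-1}\norm{Q\big((D\psi_1)e^{i\xi\ell}\big)}.
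\]
The functions $\psi_1$ and $D\psi_1$ are smooth, do not depend on $\xi$, and are supported in the support of $\psi$.
So we can iterate, and $\norm{QF}=O(\xi^{-K})$.

Next, $\norm{\mathcal C^KF}=O(\xi^{2K})$.
So the part of $F$ with frequencies $\mu>\xi^2$ has norm $O(\xi^{-2K})$.
Lemma~\ref{l:gap} applies to all the remaining frequencies, and $\exp(-cn^{1/4})=O(\xi^{-K})$ because $\beta<1/4$.
As $\Tcal$ is a contraction, we get $\norm{\Tcal^nF}=O(\xi^{-K})$ in $L^2$.

Right translations are isometries, so $\Tcal^nF$ is Lipschitz with constant $O(\xi)$.
Averaging over the ball of radius $\xi^{-4}$ about $I$, we obtain
\[
\abs{(\Tcal^nF)(I)}\leq C\xi^{-3}+C\xi^{2N^2}\norm{\Tcal^nF}.
\]
Taking $K=2N^2+3$ proves~\eqref{eq:far}.

Since $M$ is skew-symmetric and $d\geq1$, we have $d=\infty$.
So Lemmas~\ref{l:low}, \ref{l:mid} and~\ref{l:high} cover all $\xi\leq n^{2k}$.
Together with~\eqref{eq:far}, they show that the integral in~\eqref{eq:selberg} is $O(n^{-1/2})$ for $T=\sigma n^{-1/2}\exp(n^\beta/2)$.
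The theorem follows with $\alpha=\beta/2$.
\end{proof}

\section{Proof of the sharpness statements}\label{s:sharp}

\begin{proof}[Proof of Theorem~\ref{t:sharp}\textup{(a)}]
If $d\geq1$, the relation follows from Theorem~\ref{t:main}.
If $h(0)$ is not lattice, apply~\eqref{eq:esseen} with $r=1$ and $T=\sigma a'\sqrt n$, use Lemmas~\ref{l:low} and~\ref{l:mid}, and let $a'\to\infty$ after $n\to\infty$.

Now let $d=0$ and $|\E e^{i\lambda h(0)}|=1$ with $\lambda>0$.
Almost surely $\ell_s(V_k)=\ell_0(V_k)$ for all $s$.
Denote
\[
q(s,X;t,Y):=\ell\big(e^{sM}Xe^{(t-s)M}Ye^{(1-t)M}\big),\qquad U_n:=\frac1n\sum_{j<k}q(j/n,V_j;k/n,V_k).
\]
The differences $nf_{\{k\}}-\ell_0(V_k)$ are orthogonal and $O(1/n)$.
The differences $nf_{\{j,k\}}-q(j/n,V_j;k/n,V_k)/n$ are orthogonal and $O(1/n^2)$.
So by~\eqref{eq:hoef}
\[
n(f_n-\E f_n)=\sum_k\ell_0(V_k)+U_n+o(1)\qquad\text{in }L^2.
\]

In $U_n$, replace the points $k/n$ by the order statistics of an independent uniform sample $t_1,\ldots,t_n$ from $[0,1]$.
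By orthogonality, this changes $U_n$ by $O(n^{-1/2})$ in $L^2$.
The result has the law of $\frac1n\sum_{j<k}\widetilde q(t_j,V_j;t_k,V_k)$, where $\widetilde q$ is $q$ with its two pairs of arguments ordered by time.
The kernel $\widetilde q$ is bounded and symmetric, and it has zero mean in each pair.
By the limit theorem for degenerate $U$-statistics \cite[\S5.5.2]{S}, such sums converge in distribution to $\sum_i\nu_i(N_i^2-1)$, with independent standard Gaussian $N_i$ and $\sum\nu_i^2<\infty$.
The factor $\exp(i\lambda\sum_k\ell_0(V_k))$ is almost surely constant.
Hence for $t=\lambda\sigma\sqrt n$
\[
\abs{\chi_n(t)}=\abs{\varphi_n(\lambda n)}\to\prod_i\big(1+4\lambda^2\nu_i^2\big)^{-1/4}>0.
\]

Suppose that the relation in (a) held.
Integration by parts would then give
\[
\E\psi(Z_n)e^{itZ_n}=\int\psi(z)e^{itz}\,d\Psi_{n,1}(z)+o(1)=o(1)
\]
for every smooth compactly supported $\psi$.
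Since the sequence $Z_n$ is tight, this implies $\chi_n(t)\to0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:sharp}\textup{(b),(c)}]
Let $x,e_0,e_1,\ldots$ be an orthonormal basis of a Hilbert space.
Define $Mx=0$, $Me_j=e_{j+1}$, $Bx=e_0$ and $Be_j=0$.
Let $A_k=M+\eps_kB$, and let $\ell(X)=\langle y,Xx\rangle$ with $y=\sum_jy_je_j$.
The operator $g_k$ equals $e^{M/n}$ on $x^\perp$, and $g_kx=x+\eps_k\int_0^{1/n}e^{sM}e_0\,ds$.
So $\ell(e^M)=0$, $h=\pm H$, and
\[
f_n=\sum_{k=1}^n\eps_k\int_{(k-1)/n}^{k/n}H(s)\,ds,\qquad\text{where }H(s):=\sum_j\frac{y_js^j}{j!}.
\]

For (b) take $y=e_d$.
Nothing changes if we keep only the span of $x,e_0,\ldots,e_d$ and set $Me_d=0$.
The depth is $d$, and $(d+1)!\,n^{d+1}f_n$ is an integer.
So $Z_n$ takes $O(n^{d+1/2})$ values in any fixed bounded interval.
By tightness, one of them has probability at least $cn^{-d-1/2}$.

For (c) we choose rational numbers $y_j$ with $y_0=1$ and $0<y_{j+1}\leq y_j/2$.
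Then $d=\infty$ and $1\leq\sigma\leq2$.
Suppose that $y_0,\ldots,y_j$ have been chosen.
Their contribution to $f_n$ lies in $(q_jn^{j+1})^{-1}\Z$ for an integer $q_j\geq1$ independent of $n$.
Take $n_j>j$ so large that $b_j:=(q_jn_j^{j+1})^{-1}\geq n_j\delta_{n_j}$, and then take $y_{j+1}\leq b_j/8$.
All later coefficients together contribute at most $b_j/4$ to $\abs{f_{n_j}}$.
So $f_{n_j}$ never lies in $(b_j/4,3b_j/4)$.
Therefore $\Pr(Z_{n_j}\in J_j)=0$ for an interval $J_j\subset[0,1]$ with $\abs{J_j}\geq n_j\delta_{n_j}/4$.
Since $\Phi(J_j)\geq\abs{J_j}/5$, the CLT does not hold with resolution $\delta_n$.
\end{proof}

\end{document}
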